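# Lower bounds for all collapsible variable importance measures of a continuous exposure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambaz, Neuvial and van der Laan measure the importance of a continuous exposure by comparison with a reference level of positive mass. We ask how much can be gained by changing the parameter as well as its estimator. The competitors are all parameters that equal the slope under the partially linear model and are *collapsible*, that is, unchanged when the covariates are reduced to a balancing or prognostic score. No regularity is required of them. For bounded exposures and responses, under strong positivity, we prove three results.

First, a collapsible parameter that is uniformly estimable with finitely valued covariates, without smoothness assumptions, can adjust for such covariates only through the atoms of the exposure. If there is no atom, then no competitor is estimable in this sense.

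Second, we find the exact minimax constant over parameters and estimators in a weak-signal model with discrete covariates, a known exposure law and a constant probability of the reference level. The original parameter attains it if and only if the mean exposure equals the reference level. An explicit modification always attains it.

Third, when the design density and the regression function share the same anisotropic Hölder smoothness, we find the minimax rate over parameters and estimators for every reference mass in $[0,1/2]$.

## 1 Introduction

A statistician observes $n$ independent copies of $O=(W,X,Y)$, made of covariates, an exposure and a response. She wants one number that summarizes the influence of $X$ on $Y$ given $W$. Write $\theta(X,W)=E_P(Y|X,W)$. Under the partially linear model

$$\theta(X,W)=\beta X+\eta(W), \tag{1}$$

she would report $\beta$. If she does not trust (1), then she has two choices to make: a parameter that extends $\beta$ beyond (1), and an estimator of that parameter.

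Chambaz, Neuvial and van der Laan [2] treat exposures with a reference level, say $0$, such that $P(X=0)>0$. In their example, $X$ is the deviation of a DNA copy number from its normal value, $Y$ is gene expression and $W$ is methylation. They introduce

$$\Psi(P)=\frac{E_P\{X(\theta(X,W)-\theta(0,W))\}}{E_P\{X^2\}} \tag{2}$$

and give conditions under which a targeted estimator of it is efficient. Efficiency settles the second choice but not the first. Could another parameter dispense with the reference level, or be estimated more accurately?

Without some constraint, the answer is yes. The least squares parameter

$$B(P)=E_P\{\mathrm{Cov}_P(X,Y|W)\}\big/E_P\{\mathrm{Var}_P(X|W)\}$$

of [2, Section 4.2], [8] and [18] needs no atom. However, its value can change when one adds to $W$ a variable that predicts the exposure only. Two analysts who both control for all confounders may then target different numbers. This cannot happen with $\Psi$. We call this property collapsibility, and we prove lower bounds that hold for *every* collapsible extension of $\beta$ at once.

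The closest earlier results are of two kinds. The first optimizes a variance within a prescribed family of weighted effects, for binary exposures [3] and for continuous ones [8, 19]. It does not impose collapsibility, and under homoscedasticity it selects $B$. The second proves lower bounds for a *given* functional, without smoothness [11, 13] or with it [1, 14]. We borrow from the latter work the idea of correlated random perturbations of the design and of the regression. Those arguments evaluate the functional at the perturbed laws, which we cannot do, since ours is arbitrary and possibly discontinuous. Our main step is to design perturbations at which all competitors take exactly the same value.

Section 2 characterizes collapsible parameters, and Section 3 presents the basic construction. Section 4 states and discusses the three main results. The proofs are gathered in the appendix.

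Throughout, $X$ and $Y$ lie in $[-1,1]$ and $W$ lies in a Euclidean space of arbitrary dimension. We denote by $\mathcal M$ the set of laws $P$ such that $\mathrm{Var}_P(X)>0$ and, for some $c>0$ depending on $P$,

$$P_{WX}\ge c\,P_W\otimes P_X. \tag{3}$$

This is the strong positivity condition. We write $\mathcal L(\cdot)$ for a law, $\nu f$ for $\int f\,d\nu$, and $|G|$ for the variation measure of a signed measure $G$. The symbols $\lesssim$ and $\asymp$ hide multiplicative constants.

## 2 Collapsible variable importance parameters

**Definition.** A map $\Phi:\mathcal M\to\mathbb R$ is *collapsible* if $\Phi(\mathcal L(W,X,Y))=\Phi(\mathcal L(V,X,Y))$ whenever $V$ is a measurable function of $W$ such that

$$X\perp W\mid V\qquad\text{or}\qquad Y\perp W\mid (V,X). \tag{4}$$

We denote by $\mathcal C$ the set of collapsible maps that equal $\beta$ at every law satisfying (1).

In (4), $V$ is a balancing score [15] or a prognostic score in the spirit of [7]. It is classical that such reductions preserve standardized effects [6, 10, 16]. The next proposition provides a converse.

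Let $F(w,x)$ be the conditional law of $Y$ given $(W,X)=(w,x)$. Draw $X'\sim P_X$ independently of $(W,X)$, then draw $Y'$ from $F(W,X')$. By (3), the version of $F$ is immaterial. Set

$$K(P)=\big(\mathcal L(X,Y),\ \mathcal L(X,X',Y')\big).$$

In causal language, which we never need, $Y'$ is the response of a unit whose natural exposure $X$ has been replaced by $X'$.

**Proposition 1.** *A map $\Phi:\mathcal M\to\mathbb R$ is collapsible if and only if $\Phi(P)$ depends on $P$ only through $K(P)$.*

The proof is given in Section A.2. Here are three examples, with $f_t(x)=(x-t)\mathbf 1\{x\neq0\}$ for $t\in\mathbb R$:

$$\Lambda(P)=\frac{\mathrm{Cov}(X',Y')}{\mathrm{Var}(X)},\qquad \Lambda_{\rm u}(P)=\frac32\int_{-1}^1x\,E(Y'|X'=x)\,dx,$$

$$\Psi_t(P)=\frac{E_P\{f_t(X)(Y-\theta(0,W))\}}{E_P\{f_t(X)X\}}.$$

The formula for $\Lambda_{\rm u}$ requires that $P_X$ dominate the Lebesgue measure on $[-1,1]$. That for $\Psi_t$ requires an atom at $0$ and a nonzero denominator. These are conditions on $P_X$, and where they fail we use $\Lambda(P)$ instead.

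Since $E_P\{f_t(X)\theta(0,W)\}=E\{f_t(X)Y'|X'=0\}$, all three examples belong to $\mathcal C$. Note that $\Psi_0=\Psi$.

No linearity, continuity or measurability is asked of the elements of $\mathcal C$. For a model $\mathcal P\subset\mathcal M$, we study

$$\mathcal R_n(\Phi,\mathcal P)=\inf_T\sup_{P\in\mathcal P}\big(E_P\{(T-\Phi(P))^2\}\big)^{1/2},\qquad \mathcal R_n(\mathcal P)=\inf_{\Phi\in\mathcal C}\mathcal R_n(\Phi,\mathcal P),$$

where $T$ ranges over all estimators based on $n$ observations. In $\mathcal R_n(\mathcal P)$, the parameter may be tailored to both $n$ and $\mathcal P$.

## 3 Overview of the lower bound construction

Suppose that $W$ takes $k$ values. We describe $P$ by $m=P_X$, the probabilities $q_w=P(W=w)>0$, the densities $p_w$ of $X$ given $W=w$ with respect to $m$, and the kernels $F_w(x)=F(w,x)$. We choose versions such that $\sum_wq_wp_w=1$ everywhere.

Away from the atoms of $m$, the association between $W$ and $Y$ can be disguised without changing any collapsible parameter. It suffices to double the number of levels of the covariate.

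**Lemma 1** (masking). *Let $\tilde P$ have the same law of $(W,X)$ as $P$, and kernels $\tilde F_w$. Set $G_w=p_w(\tilde F_w-F_w)$. Assume that, for some $c>\varepsilon>0$,*

*(i) $\sum_wq_wG_w=0$;*

*(ii) $G_w(x)=0$ at every atom $x$ of $m$;*

*(iii) $p_w\ge c$ and $|G_w|\le\varepsilon F_w$.*

*Let $\bar P$ be obtained from $\tilde P$ by appending an independent fair sign $R$ to the covariate. For every $n$ and $\delta>0$, there is a finite family $\{P_\lambda\}\subset\mathcal M$, with the same law of $(W,R)$ as $\bar P$, such that*

*(a) $K(P_\lambda)=K(P)$ for all $\lambda$;*

*(b) the average of the $P_\lambda^{\otimes n}$ is within $\delta$ of $\bar P^{\otimes n}$ in total variation;*

*(c) the densities and kernels of $P_\lambda$ satisfy $|p_{w,r}-p_w|\le\varepsilon$ and $|F_{w,r}-F_w|\le|G_w|/\varepsilon$, and $p_{w,r}=p_w$ at the atoms of $m$.*

Thus the data look as if they came from $\tilde P$, while every collapsible parameter keeps its value at $P$. The proof is in Section A.2.

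We use the lemma to move $P$ towards the following law $P^\flat$. It has the same law of $(W,X)$ as $P$ and the same kernels at the atoms of $m$. Elsewhere, its kernel is

$$F^\flat(x)=\sum_wq_wp_w(x)F_w(x)=\mathcal L_P(Y|X=x).$$

When $0$ is the only atom, $P^\flat$ makes the response of an exposed unit independent of its covariates given its exposure.

## 4 Impossibility and minimax results

### 4.1 On the need for a reference level

Fix a non-degenerate law $m$ on $[-1,1]$. Let $\mathcal M(m,k,c)$ consist of the laws with $P_X=m$, $W\in\{1,\dots,k\}$, and $q_w,p_w\ge c$ for all $w$. We say that $\Phi$ is *estimable at $m$* if, for every $k$ and $c>0$, some sequence of estimators converges to $\Phi(P)$ in probability uniformly over $\mathcal M(m,k,c)$.

No rate is required, and the estimators may depend on $(m,k,c)$. On the other hand, the model assumes no smoothness in $x$. If $m\{0\}>0$, then $\Psi$ is estimable at $m$: one estimates $\theta(0,\cdot)$ by stratum means.

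**Theorem 1.** *Let $\Phi$ be collapsible and estimable at $m$. Among the laws $P\in\mathcal M$ with $P_X=m$ and finitely valued $W$, the value $\Phi(P)$ is determined by $\mathcal L(X,Y)$ and the laws $\mathcal L(X,Y'|X'=a)$, where $a$ ranges over the atoms of $m$.*

**Corollary 1.** *If $m$ has no atom, then no element of $\mathcal C$ is estimable at $m$.*

When $0$ is the only atom, Theorem 1 leaves two ingredients available: the joint law of the exposure and the actual response, and the joint law of the exposure and the response at the reference level. These are the two ingredients of (2). In this sense the use of the reference level as a pivot in [2] is forced. Both results are proved in Section A.3.

### 4.2 The exact minimax constant

Fix $\pi,\kappa\in(0,1)$ and an atomless law $\nu$ on $[-1,1]$, with mean $\bar x$ and variance $\tau^2$. Choose sequences such that

$$k_n\to\infty,\qquad k_n=o(\sqrt n),\qquad \vartheta_n\to0,\qquad n^{1/4}\vartheta_n\to\infty.$$

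Let $\mathcal S_n$ be the set of laws such that

- $W\in\{1,\dots,k_n\}$, where some levels may have probability zero;
- $P_X=\pi\delta_0+(1-\pi)\nu$ and $P(X=0|W)=\pi$;
- condition (3) holds with $c=1-\kappa$, and $|\theta|\le\vartheta_n$.

The constant $\kappa$ limits the dependence of the exposure on the covariate. The bound $\vartheta_n$ describes a weak signal. Set $\alpha=\pi+(1-\pi)\kappa^2\in(0,1)$.

**Theorem 2.** *It holds that*

$$\lim_{n\to\infty}n\,\mathcal R_n(\mathcal S_n)^2=V^\star:=\frac{\alpha}{\pi(1-\pi)(\tau^2+\alpha\bar x^2)}.$$

*Moreover, for every $t$ such that $\tau^2+\bar x(\bar x-t)\ne0$,*

$$\lim_{n\to\infty}n\,\mathcal R_n(\Psi_t,\mathcal S_n)^2=V(t):=\frac{(\bar x-t)^2+\alpha\tau^2}{\pi(1-\pi)\{\tau^2+\bar x(\bar x-t)\}^2}.$$

*In particular, $\Psi_t$ attains $V^\star$ for $t=(1-\alpha)\bar x$.*

The proof is in Section A.4. The upper bounds are attained by estimators based on stratum means.

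**Room for improvement over $\Psi$.** A direct computation gives

$$\frac{V(0)}{V^\star}=1+\frac{(1-\alpha)^2}{\alpha}\,\frac{\bar x^2\tau^2}{(\bar x^2+\tau^2)^2}\le\frac{(1+\alpha)^2}{4\alpha}.$$

So $\Psi$ is optimal in $\mathcal C$ over $\mathcal S_n$, constant included, exactly when $\bar x=0$. In the genomic example, this means that gains and losses of copies balance on average. Otherwise $\Psi$ can be strictly improved. If at least half of the units are at the reference level, then the improvement in asymptotic mean square error is at most a factor $9/8$.

**The cost of collapsibility.** The constant $V^\star$ is of order $1/\pi$ as $\pi\to0$. Yet $E_P\{\mathrm{Var}_P(X|W)\}$, which is the information for $\beta$ in (1) under unit error variance, stays above $(1-\kappa)\mathrm{Var}_P(X)$. Collapsibility therefore reduces the effective sample size to the order of the number of reference units.

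### 4.3 The minimax rate under smoothness

Corollary 1 leaves open the possibility that smoothness in the exposure can replace the reference level. We now determine how much is needed.

For $\mathbf s=(s_1,\dots,s_p)$, let $H^{\mathbf s}(L)$ be the set of functions on a given box whose sections in the $j$th coordinate have Hölder norm of order $s_j$ at most $L$. The Hölder norm of order $s$ is the maximum of the uniform norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder constant of the last one, with exponent $s+1-\lceil s\rceil$.

Fix $d\ge1$, $a,b>0$ and $L>1$. For $\pi\in[0,1/2]$, set $m_\pi=\pi\delta_0+(1-\pi)\mathrm{Unif}[-1,1]$. Let $\mathcal H_\pi$ be the set of laws such that

- $W\in[0,1]^d$, and $(X,W)$ has a density $p\ge1/L$ with respect to $m_\pi\otimes dw$;
- on $\{x\ne0\}$, both $p$ and $\theta$ agree with elements of $H^{(b,a,\dots,a)}(L)$;
- both $p(0,\cdot)$ and $\theta(0,\cdot)$ belong to $H^{(a,\dots,a)}(L)$.

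Thus $a$ is the smoothness in the covariates and $b$ the smoothness in the exposure. As in [2], no continuity is imposed between the reference level and the other levels. Define

$$D=\frac da,\qquad \Delta=\frac da+\frac1b,\qquad \rho_\Gamma(N)=\max(1,N)^{-\min\{1/2,\;4/(4+\Gamma)\}}.$$

**Theorem 3.** *Uniformly in $n\ge1$ and $\pi\in[0,1/2]$, with constants depending only on $(d,a,b,L)$,*

$$\mathcal R_n(\mathcal H_\pi)\asymp\min\{\rho_D(n\pi),\ \rho_\Delta(n)\}.$$

*The two terms are achieved by $\Psi$ and $\Lambda_{\rm u}$, in the sense that $\mathcal R_n(\Psi,\mathcal H_\pi)\lesssim\rho_D(n\pi)$ and $\mathcal R_n(\Lambda_{\rm u},\mathcal H_\pi)\lesssim\rho_\Delta(n)$. In comparison, $\mathcal R_n(B,\mathcal H_\pi)\lesssim\rho_D(n)$.*

The proof occupies Sections A.5 and A.6. The function $\rho$ is familiar from the theory of individual functionals [1, 12, 14], and our upper bounds are an anisotropic variant of that theory. The contribution of the theorem is that no other element of $\mathcal C$ has a better rate. We note three consequences.

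- For fixed $\pi>0$, the parameter $\Psi$ is rate-optimal in $\mathcal C$ at every smoothness. The rate is $n^{-1/2}$ if and only if $d/a\le4$.
- For $\pi=0$, some element of $\mathcal C$ is estimable at rate $n^{-1/2}$ if and only if $d/a+1/b\le4$. When $a=b$, the reference level is worth exactly one dimension. When $b\le1/4$, no finite smoothness in the covariates compensates for its absence.
- If $D\le4<\Delta$, then the reference level improves the rate exactly when $\pi\gg n^{-(\Delta-4)/(\Delta+4)}$.

## A Appendix

### A.1 Miscellanea

The following bound is the standard second-moment computation for random signs.

**Lemma 2.** *Suppose that $P_\lambda=(1+\sum_{l\le N}\lambda_lz_l)\bar P$ is a probability measure for each $\lambda\in\{\pm1\}^N$, where the $z_l$ are bounded and $z_lz_{l'}=0$ for $l\ne l'$. Then*

$$\chi^2\Big(2^{-N}\sum_\lambda P_\lambda^{\otimes n},\ \bar P^{\otimes n}\Big)\le\exp\Big(\frac{n^2}2\sum_l(\bar Pz_l^2)^2\Big)-1.$$

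*Proof.* Necessarily $\bar Pz_l=0$. For independent uniform $\lambda$ and $\lambda'$,

$$1+\chi^2=E\Big(1+\sum_l\lambda_l\lambda'_l\bar Pz_l^2\Big)^n\le\prod_l\cosh(n\bar Pz_l^2).$$

The inequality holds because the quantity in parentheses is non-negative, being the integral of a product of densities. Conclude with $\cosh u\le e^{u^2/2}$. ∎

We use two further standard facts.

*Testing bound.* Suppose that two mixtures of $n$-sample laws are within $1/2$ in total variation, and that $\Phi$ equals $\phi_0$ on the components of the first and $\phi_1$ on those of the second. Then any estimator errs by at least $|\phi_1-\phi_0|/2$ with probability at least $1/4$ under some component. Recall that total variation is at most $\sqrt{\chi^2}$.

*Van Trees bound.* Fix the law of $(W,X)$ and a bounded function $\xi$. Let $Y=\pm1$ have conditional mean $\beta\xi(X,W)$. The Fisher information for $\beta$ is $E\{\xi^2/(1-\beta^2\xi^2)\}$. The van Trees inequality [5], with a squared-cosine prior, gives for each $H>0$

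$$\liminf_{n\to\infty}\ n\inf_T\sup_{|\beta|\le H/\sqrt n}E_\beta\{(T-\beta)^2\}\ge\frac1{E\{\xi^2\}+10/H^2}. \tag{5}$$

The bound is unchanged if independent noise is appended to the observations.

### A.2 Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* We first check that the reductions (4) preserve $K$. They clearly preserve (3).

If $Y\perp W|(V,X)$, then $F(w,x)$ coincides with the kernel of the reduced law $P_{WX}$-almost everywhere, hence $P_W\otimes P_X$-almost everywhere by (3). So $K$ is unchanged.

If $X\perp W|V$, then the reduced kernel is $\int F(w,x)P(dw|v)$. Given $(V,X,X')$, the law of $W$ is $P(\cdot|V)$. Hence the conditional law of $Y'$ is the reduced kernel at $(V,X')$, and $K$ is again unchanged.

Conversely, let $\Phi$ be collapsible, and let $P$ satisfy (3) with $c\in(0,1)$. We use the splitting device associated with Doeblin's condition [4]. Draw

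$$(W,Z)\sim\frac{P_{WX}-c\,P_W\otimes P_X}{1-c}.$$

Toss an independent coin with probability $c$ of heads. On heads, let $X$ be an independent draw from $P_X$. On tails, let $X=Z$. Finally, draw $Y$ from $F(W,X)$.

Then $(W,X,Y)\sim P$. The conditional law of $X$ given $(W,Z)$ is $cP_X+(1-c)\delta_Z$, so the law with covariate $(W,Z)$ belongs to $\mathcal M$. Moreover, $Y\perp Z|(W,X)$ and $X\perp W|Z$. Applying collapsibility twice yields

$$\Phi(P)=\Phi(\mathcal L((W,Z),X,Y))=\Phi(\mathcal L(Z,X,Y)).$$

Given heads, $(Z,X,Y)$ has law

$$\{\mathcal L_P(X,X',Y')-c\,P_X\otimes\mathcal L_P(X',Y')\}/(1-c).$$

Given tails, $Z=X$ and $(X,Y)$ has law

$$\{\mathcal L_P(X,Y)-c\,\mathcal L_P(X',Y')\}/(1-c).$$

So $\mathcal L(Z,X,Y)$ is determined by $K(P)$ and $c$. Any two laws in $\mathcal M$ satisfy (3) with a common $c$, and the result follows. ∎

*Proof of Lemma 1.* Let $C$ be the complement of the set of atoms of $m$. Split it into $2N$ sets $C_1,\dots,C_{2N}$ of equal mass. Put $h_l=\mathbf 1_{C_{2l-1}}-\mathbf 1_{C_{2l}}$ and $h_\lambda=\sum_{l\le N}\lambda_lh_l$ for $\lambda\in\{\pm1\}^N$. Define $P_\lambda$ by $P_\lambda(W=w,R=r)=q_w/2$ and

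$$p_{w,r}=p_w+\varepsilon rh_\lambda,\qquad F_{w,r}=F_w+\varepsilon^{-1}rh_\lambda G_w.$$

We have $mh_\lambda=0$, and each $G_w(x)$ has total mass zero. By (iii), these are therefore densities and probability kernels. Also $P_\lambda\in\mathcal M$, its exposure law is $m$, and (c) holds.

For all $x$ and $x'$,

$$\sum_{w,r}\frac{q_w}2\,p_{w,r}(x)F_{w,r}(x')=\sum_wq_wp_w(x)F_w(x')+h_\lambda(x)h_\lambda(x')\sum_wq_wG_w(x').$$

The last term vanishes by (i). The left-hand side is the law of $Y'$ given $(X,X')=(x,x')$. For $x'=x$, it is the law of $Y$ given $X=x$. This proves (a).

By (ii), $h_\lambda^2G_w=G_w$. Hence

$$p_{w,r}F_{w,r}=p_w\tilde F_w+rh_\lambda E_w,\qquad E_w=\varepsilon F_w+\varepsilon^{-1}p_wG_w.$$

The left-hand side is non-negative for both values of $r$, so $|E_w|\le p_w\tilde F_w$ on $C$. It follows that $dP_\lambda/d\bar P=1+\sum_l\lambda_lz_l$ with $|z_l|\le|h_l|$. In particular $\bar Pz_l^2\le1/N$. Lemma 2 bounds the $\chi^2$ divergence by $\exp(n^2/(2N))-1$, which gives (b) for large $N$. ∎

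### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We first claim that $\Phi(P)=\Phi(\tilde P)$ whenever Lemma 1 applies. Indeed, $\bar P$ and all the $P_\lambda$ belong, after relabelling, to a model $\mathcal M(m,2k,c')$ that does not depend on $n$. Furthermore, $\Phi(P_\lambda)=\Phi(P)$ and $\Phi(\bar P)=\Phi(\tilde P)$. If these values differed, then the testing bound would contradict uniform consistency.

Now let $P\in\mathcal M(m,k,c)$, and put $P^t=(1-t)P+tP^\flat$, with kernels $F_w^t$. Away from the atoms,

$$p_w\le c^{-1},\qquad F_w\le c^{-2}F^\flat,\qquad F^t_w\ge tF^\flat.$$

The second inequality implies $|F^\flat-F_w|\le c^{-2}F^\flat$. For $t>0$, we deduce that

$$|p_w(F_w^{t'}-F_w^t)|\le c^{-3}|t'-t|\,F^\flat\le\frac{|t'-t|}{c^3t}\,F_w^t.$$

Conditions (i) and (ii) of Lemma 1 hold for the pair $(P^t,P^{t'})$ by the definition of $P^\flat$. Condition (iii) holds with $\varepsilon=c/2$ if $|t'-t|\le c^4t/2$. So $t\mapsto\Phi(P^t)$ is locally constant on $(0,1]$, hence equal to $\Phi(P^\flat)$ there.

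The $n$-sample laws of $P^t$ and $P$ are within $nt$ in total variation. The testing bound with $t=1/(2n)$ and uniform consistency now give $\Phi(P)=\Phi(P^\flat)$.

Under $P^\flat$, the law of $(X,Y)$ is the same as under $P$. The law of $Y'$ given $(X,X')=(x,x')$ is $\mathcal L_P(Y|X=x')$ if $x'$ is not an atom, and is the same as under $P$ otherwise. Thus $K(P^\flat)$ is determined by the laws listed in the theorem. Proposition 1 concludes the proof. ∎

*Proof of Corollary 1.* Let $\bar x$ be the mean of $m$. Take $W$ uniform on $\{\pm1\}$, $p_w(x)=1+w(x-\bar x)/4$, and $Y=\pm1$ with

$$\theta(x,w)=\beta(x-\bar x-4w),\qquad|\beta|\le1/6.$$

Since $E(W|X)=(X-\bar x)/4$, we have $E(Y|X)=0$. So $\mathcal L(X,Y)$ does not depend on $\beta$. By Theorem 1, neither does any collapsible parameter that is estimable at $m$. But every $\Phi\in\mathcal C$ equals $\beta$ at these laws. ∎

### A.4 Proof of Theorem 2

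Write $f=f_t$ and

$$I=E_P\{Xf(X)\}=(1-\pi)\{\tau^2+\bar x(\bar x-t)\}.$$

This number is the same for all $P\in\mathcal S_n$. Put $\bar f_w=E_P(f(X)|W=w,X\ne0)$.

**Upper bound.** The law of $X$ given $W=w$ and $X\ne0$ has the form $(1-\kappa)\nu+\kappa\nu_w$, where the probability measures $\nu_w$ average to $\nu$. Hence $\bar f_w=\nu f+\kappa(\nu_wf-\nu f)$. Jensen's inequality gives $E_P\{\bar f_W^2\}\le(\bar x-t)^2+\kappa^2\tau^2$, and therefore

$$v(P):=E_P\{f(X)^2\}+\frac{(1-\pi)^2}\pi E_P\{\bar f_W^2\}\le\frac{1-\pi}\pi\{(\bar x-t)^2+\alpha\tau^2\}=I^2V(t). \tag{6}$$

In stratum $w$, let $n_w$ be the number of units and $N_w$ the number of reference units. Let $\bar Y_w$ be the mean response of the latter, or $0$ if $N_w=0$. Let $S_w$ be the sum of the $f(X_i)$ over the stratum. Define

$$T=\frac1{nI}\sum_{i=1}^nf(X_i)(Y_i-\bar Y_{W_i}).$$

Condition on all the $(W_i,X_i)$. The conditional mean of $T$ is

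$$\frac1{nI}\sum_if(X_i)\{\theta(X_i,W_i)-\theta(0,W_i)\}+\frac1{nI}\sum_wS_w\,\theta(0,w)\mathbf 1\{N_w=0\}.$$

The first term has mean $\Psi_t(P)$ and variance $O(\vartheta_n^2/n)$. The second has $L^2$ norm $O(k_n/n)$, because $|S_w|\lesssim n_w$ and $\sup_jj^2(1-\pi)^j<\infty$. Together they contribute $o(1/n)$ to the mean square error, uniformly over $\mathcal S_n$.

Since $f(0)=0$ and $|Y|\le1$, the conditional variance of $T$ is at most

$$\frac1{n^2I^2}\Big(\sum_if(X_i)^2+\sum_w\frac{S_w^2}{N_w}\mathbf 1\{N_w>0\}\Big). \tag{7}$$

Given $n_w=j$, the count $N=N_w$ is binomial with parameters $(j,\pi)$. For $N\ge1$ we have $1/N\le1/(N+1)+3/\{(N+1)(N+2)\}$. Hence

$$E\Big\{\frac{\mathbf 1\{N>0\}}N\Big\}\le\frac1{(j+1)\pi}+\frac3{(j+1)(j+2)\pi^2}.$$

Expanding $(j-N)^2/N=j^2/N-2j+N$ then gives

$$E\Big\{\frac{(j-N)^2}N\mathbf 1\{N>0\}\Big\}\le j\,\frac{(1-\pi)^2}\pi+O(1).$$

Finally, $E(S_w^2|n_w,N_w)\le(n_w-N_w)^2\bar f_w^2+n_w\|f\|_\infty^2$. So the expectation of (7) is at most $v(P)/(nI^2)+O(k_n/n^2)$. By (6),

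$$\limsup_n\,n\mathcal R_n(\Psi_t,\mathcal S_n)^2\le V(t).$$

Substitution shows that $V((1-\alpha)\bar x)=V^\star$, which gives the upper bound on $\mathcal R_n(\mathcal S_n)$.

**A least favorable design.** Fix $\kappa'\in(0,\kappa)$ and an integer $J$. Partition $[-1,1]$ into intervals $C_1,\dots,C_J$ of $\nu$-mass $1/J$. Let $\bar x_j$ be the $\nu$-mean of $C_j$, and let $j(x)$ index the interval containing $x$. The lengths of the intervals sum to $2$, so

$$\int(x-\bar x_{j(x)})^2\,d\nu(x)\le4/J. \tag{8}$$

Take $W$ uniform on $\{1,\dots,J\}$, with

$$p_j(0)=1,\qquad p_j(x)=1-\kappa'+\kappa'J\,\mathbf 1\{x\in C_j\}\quad(x\ne0).$$

For this design, $\bar f_j=\bar x-t+\kappa'(\bar x_j-\bar x)$. By (8), inequality (6) becomes an equality in the limit $J\to\infty$, $\kappa'\to\kappa$.

**Lower bound for $\Psi_t$.** Use this design and $Y=\pm1$ with $\theta=\beta\xi$, where

$$\xi(x,w)=f(x)-\frac{1-\pi}\pi\,\bar f_w\mathbf 1\{x=0\}.$$

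Then $E\{\xi^2\}=v(P)$ and $\Psi_t(P)=\beta v(P)/I$. These laws belong to $\mathcal S_n$ for $|\beta|\le H/\sqrt n$ and large $n$. Apply (5), then let $H\to\infty$, $J\to\infty$ and $\kappa'\to\kappa$. The resulting lower bound is $V(t)$.

**Lower bound for all of $\mathcal C$.** Keep the same design. Put

$$z=(1-\pi)\kappa/\alpha,\qquad\zeta(j)=(1-\pi)\bar x+z(\bar x_j-\bar x).$$

Let $P_\beta$ have $Y=\pm1$ and $\theta(x,w)=\beta(x-\zeta(w))$. Every $\Phi\in\mathcal C$ equals $\beta$ at $P_\beta$. The regression function of $P_\beta^\flat$ is $\beta\xi$, where now $\xi(0,w)=-\zeta(w)$ and, for $x\ne0$,

$$\xi(x,w)=x-E(\zeta(W)|X=x)=x-(1-\pi)\bar x-z\kappa'(\bar x_{j(x)}-\bar x).$$

Fix $H$, and let $|\beta|\le H/\sqrt n$. We apply Lemma 1 to $(P_\beta,P_\beta^\flat)$ with $\varepsilon=n^{-1/4}$. Conditions (i) and (ii) hold by construction. The measure $|G_w|$ has mass $O(n^{-1/2})$, while $F_w$ gives mass at least $1/4$ to each of $\pm1$. So (iii) holds for large $n$.

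By (c), the laws $P_\lambda$ satisfy

$$p_{w,r}(0)=1,\qquad p_{w,r}\ge1-\kappa'-n^{-1/4},\qquad|\theta|=O(n^{-1/4}).$$

Their covariate has $2J$ levels. They therefore belong to $\mathcal S_n$ for all $n$ beyond a threshold that depends on none of $\beta$, $\delta$ and $\Phi$. By (a) and Proposition 1, $\Phi(P_\lambda)=\beta$ for every $\Phi\in\mathcal C$.

Let $T$ be any estimator and $T^\circ$ its truncation to $[-1,1]$. Letting $\delta\to0$ in (b) gives

$$\sup_{P\in\mathcal S_n}E_P\{(T-\Phi(P))^2\}\ge\sup_{|\beta|\le H/\sqrt n}E_{\bar P_\beta}\{(T^\circ-\beta)^2\},$$

where $\bar P_\beta$ is $P_\beta^\flat$ with an independent sign appended. The right-hand side does not involve $\Phi$. By (5), with $H\to\infty$,

$$\liminf_n\,n\mathcal R_n(\mathcal S_n)^2\ge1/E\{\xi^2\}.$$

As $J\to\infty$ and $\kappa'\to\kappa$, (8) shows that $E\{\xi^2\}$ tends to

$$(1-\pi)\{\pi^2\bar x^2+(1-z\kappa)^2\tau^2\}+\pi\{(1-\pi)^2\bar x^2+z^2\tau^2\}=\pi(1-\pi)\Big(\bar x^2+\frac{\tau^2}\alpha\Big)=\frac1{V^\star}.$$

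Here we used $1-z\kappa=\pi/\alpha$. ∎

### A.5 Proof of the lower bound in Theorem 3

All laws in this section have $Y=\pm1$. If such a law satisfies $\int p(x,w)\,dw=1$ for all $x$, then $P_X=m_\pi$, and $K(P)$ is determined by the function

$$Q(x,x')=\int p(x,w)\,\theta(x',w)\,dw.$$

Indeed, $E(Y'|X,X')=Q(X,X')$ and $E(Y|X)=Q(X,X)$.

**Partially linear laws.** Let $B_+=[0,\frac13]\times[0,1]^{d-1}$ and $B_-=[\frac23,1]\times[0,1]^{d-1}$. Choose a smooth $S:[0,1]^d\to[-1,1]$ with $\int S=0$ and $S=\pm1$ on $B_\pm$. Put

$$p^0(x,w)=1+\gamma xS(w),$$

where $\gamma\in(0,1/2]$ is small enough for $p^0$ to satisfy the constraints of $\mathcal H_\pi$ strictly. Let $P^\beta$ have design density $p^0$ and regression function $\beta\{x-S(w)/(\gamma\int S^2)\}$. For small $|\beta|$, we have $P^\beta\in\mathcal H_\pi$, $\Phi(P^\beta)=\beta$ for all $\Phi\in\mathcal C$, and

$$Q(x,x')=\beta(x'-x). \tag{9}$$

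Since $\chi^2(P^\beta,P^0)\lesssim\beta^2$, the testing bound gives $\mathcal R_n(\mathcal H_\pi)\gtrsim n^{-1/2}$. This settles the case $\Delta\le4$. From now on, assume that $\Delta>4$, and set

$$\delta^2=\min\{\rho_D(n\pi),\rho_\Delta(n)\},\qquad h=\delta^{1/b},\qquad M=\lceil\delta^{-1/a}\rceil.$$

We construct laws that satisfy (9) exactly, with $\beta\asymp\delta^2$, and whose mixture is close to $P^0$.

**Bumps.** Choose a smooth $\phi$ vanishing outside $(-1,1)$, with $\sum_{i\in\mathbb Z}\phi(t-i)^2=1$ for all $t$. Set $\phi_i(x)=\phi(x/h-i)\mathbf 1\{x\ne0\}$ for the integers $|i|\le1+1/h$. Add an index $*$, with $\phi_*(x)=\mathbf 1\{x=0\}$. Then $\sum_i\phi_i^2=1$ on $[-1,1]$. Let $e(i)\in\{0,1\}$ be the parity of $i$, with $e(*)=0$.

Choose a nonzero smooth function $U$, compactly supported in $(0,1)^d$ and odd about the center of the cube. Cut $B_+$ into a grid of $2M\times M\times\dots\times M$ congruent boxes, labelled by $(e,j)\in\{0,1\}\times\{1,\dots,M^d\}$. Let $U_{e,j}$ be the sum of the rescaled copy of $U$ on box $(e,j)$ and of its translate in $B_-$. Then

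$$\int U_{e,j}=\int U_{e,j}^3=0,\qquad\int SU_{e,j}^k=0\quad(k=1,2,3),\qquad\sum_j\int U_{e,j}^2=c_U, \tag{10}$$

where $c_U=\frac13\int U^2$. At most one of the products $\phi_iU_{e(i),j}$ is nonzero at any point.

**Perturbed laws.** Set $\iota_i=1$ for all $i$, except that $\iota_*=0$ when $D\le4$. For a small constant $\varepsilon>0$ and signs $\lambda_{ij}$, define

$$u=\varepsilon\delta\sum_{i,j}\iota_i\lambda_{ij}\,\phi_iU_{e(i),j},\qquad A=\varepsilon^2\delta^2\sum_{i,j}\phi_i^2U_{e(i),j}^2,$$

$$p_\lambda=p^0+u,\qquad\theta_\lambda=(S-\gamma x)(p^0u-A).$$

We have $\delta h^{-b}=1$ and $\delta M^a\lesssim1$. So the relevant Hölder norms of $u$ and $A$ are $O(\varepsilon)$, both off and on $\{x=0\}$. By (10), $\int p_\lambda(x,w)\,dw=1$ for every $x$. For small $\varepsilon$, this defines a law $P_\lambda\in\mathcal H_\pi$.

**Value of the parameter.** On the support of the bumps, $S^2=1$, so $(S-\gamma x)p^0=(1-\gamma^2x^2)S$. Under $P_\lambda$, therefore,

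$$Q(x,x')=\int\big\{1+\gamma xS+u(x,\cdot)\big\}\big\{(1-\gamma^2x'^2)\,S\,u(x',\cdot)-(S-\gamma x')A(x',\cdot)\big\}\,dw.$$

For fixed $x$ and $x'$, the functions $u(x,\cdot)$ and $u(x',\cdot)$ are linear combinations of the $U_{e,j}$, and $A(x',\cdot)$ is a linear combination of their squares. The $U_{e,j}$ have disjoint supports. Each term containing $u$ is thus a combination of the integrals of

$$U_{e,j},\quad SU_{e,j},\quad SU_{e,j}^2,\quad U_{e,j}^3,\quad SU_{e,j}^3,$$

all of which vanish by (10). Using also $\int SA(x',\cdot)=0$, we are left with

$$Q(x,x')=\gamma(x'-x)\int A(x',w)\,dw=\gamma c_U\varepsilon^2\delta^2\,(x'-x).$$

This is (9) with $\beta=\gamma c_U\varepsilon^2\delta^2$. By Proposition 1, $\Phi(P_\lambda)=\beta$ for every $\lambda$ and every $\Phi\in\mathcal C$.

**Indistinguishability.** Direct multiplication gives

$$p_\lambda\theta_\lambda=(S-\gamma x)\big[\{(p^0)^2-A\}u+p^0(u^2-A)\big],$$

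and $u^2-A=-(1-\iota_*)A\,\mathbf 1\{x=0\}$. With respect to $m_\pi\otimes dw\otimes\mathrm{Unif}\{\pm1\}$, the density $p_\lambda(1+y\theta_\lambda)$ of $P_\lambda$ is consequently

$$\bar p+u\big[1+y(S-\gamma x)\{(p^0)^2-A\}\big],\qquad\bar p=p^0-(1-\iota_*)\,ySA\,\mathbf 1\{x=0\}.$$

For small $\varepsilon$, $\bar p$ is the density of a law $\bar P$ and is bounded away from zero. Lemma 2 applies with $|z_{ij}|\lesssim\varepsilon\delta\,\iota_i|\phi_iU_{e(i),j}|$.

For integer $i$, the set $\{z_{ij}\ne0\}$ has probability $O(\delta^\Delta)$. For $i=*$, it has probability $O(\pi\delta^D)$, and the union over $j$ has probability at most $\pi$. Thus

$$n^2\sum_{i,j}(\bar Pz_{ij}^2)^2\lesssim\varepsilon^4\{n^2\delta^{4+\Delta}+\iota_*(n\pi)^2\delta^{4+D}\}\le2\varepsilon^4,$$

by the definition of $\delta$.

If $\iota_*=1$, then $\bar P=P^0$. If $\iota_*=0$, then $D\le4$, and $n\chi^2(\bar P,P^0)\lesssim\varepsilon^4n\pi\delta^4\le\varepsilon^4$. In both cases, for a sufficiently small constant $\varepsilon$, the average of the $P_\lambda^{\otimes n}$ is within $1/2$ of $(P^0)^{\otimes n}$ in total variation. Since $\Phi(P^0)=0$, the testing bound yields $\mathcal R_n(\mathcal H_\pi)\ge\beta/4\gtrsim\delta^2$. ∎

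### A.6 Proof of the upper bounds in Theorem 3

Call a random signed measure $\hat f$ an *$N$-observation* of $f$ if, for all bounded measurable $\varphi$,

$$E\{\hat f\varphi\}=\int f\varphi,\qquad\mathrm{Var}(\hat f\varphi)\lesssim\|\varphi\|_2^2/N.$$

The next lemma follows the strategy of [9, 12, 17], namely an expansion about a pilot estimator followed by a truncated multiresolution expansion. We include a proof because we need an anisotropic version.

**Lemma 3.** *Let $f_0,f_1,f_2\in H^{\mathbf s}(L)$ with $f_0\ge1/L$, and set $\Gamma=\sum_j1/s_j$. There is an integer, depending only on $\mathbf s$, such that the following holds. From that many $N$-observations of each function, all mutually independent, one can estimate $\int f_1f_2/f_0$ with root mean square error $O(\rho_\Gamma(N))$, uniformly in the functions.*

*Proof.* The target is bounded, so we may assume that $N$ is large. Up to a change of $L$, the class $H^{\mathbf s}(L)$ is stable under products and under reciprocals of functions bounded below.

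*Step 1: projections.* For $l\ge0$, cut the $j$th side of the box into $2^{\lfloor l/s_j\rfloor}$ equal parts. These grids are nested, and the number of cells is of order $k_l=2^{l\Gamma}$. Fix an integer $q$ with $q+1\ge2\max_js_j$. Let $\Pi_l$ be the orthogonal projection onto the piecewise polynomials of degree at most $q$ in each variable. Put $D_l=\Pi_l-\Pi_{l-1}$, with $\Pi_{-1}=0$.

The operator $\Pi_l$ is a tensor product of one-dimensional projections that are uniformly bounded in uniform norm. Taylor's formula in each coordinate gives

$$\|f-\Pi_lf\|_\infty\lesssim2^{-l}\qquad(f\in H^{\mathbf s}(L)). \tag{11}$$

If $g$ is a piecewise polynomial of bounded degree on the grid of level $l'\le l$, then the same argument and Markov's inequality for polynomials give

$$\|g-\Pi_lg\|_\infty\lesssim4^{-(l-l')}\|g\|_\infty. \tag{12}$$

*Step 2: a variance bound.* Let $g_1,\dots,g_m\in H^{\mathbf s}(L)$, $m\ge2$, have independent $N$-observations $\hat g_r$. Take $l_1\ge\dots\ge l_m$ and $A_r\in\{\Pi_{l_r},D_{l_r}\}$. The operators act on measures through their kernels. Then $\int\prod_rA_r\hat g_r$ is unbiased for $\int\prod_rA_rg_r$, and

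$$\mathrm{Var}\Big(\int\prod_rA_r\hat g_r\Big)\lesssim\frac1N\prod_{r\ge2}\Big(1+\frac{k_{l_r}}N\Big). \tag{13}$$

To see this, expand in the centered measures $\hat g_r-g_r$. The term indexed by a nonempty set $E\subset\{1,\dots,m\}$ is their tensor product over $E$, applied to

$$\varphi_E(y)=\int G(x)\prod_{r\in E}A_r(x,y_r)\,dx,\qquad G=\prod_{r\notin E}A_rg_r.$$

By independence, the covariance operators multiply as a tensor product, so this term has second moment $O(N^{-|E|}\|\varphi_E\|_2^2)$. The function $G$ is bounded. The kernel of $A_r$ is $O(k_{l_r})$ and is supported on a set of measure $O(1/k_{l_r})$. As the $A_r$ are orthogonal projections,

$$\|\varphi_E\|_2^2=\iint G(x)G(x')\prod_{r\in E}A_r(x,x')\,dx\,dx'\lesssim\frac{\prod_{r\in E}k_{l_r}}{\max_{r\in E}k_{l_r}}.$$

Summing over $E$ proves (13).

*Step 3: estimation of $\int\prod_rg_r$ when $\Gamma\le4$.* Take all $A_r=\Pi_l$ with $k_l\asymp N$. The variance is $O(1/N)$. Expand the bias in the errors $(\mathrm{Id}-\Pi_l)g_r$. A term with two or more errors is $O(4^{-l})$ by (11). So is a term with one error, since orthogonality turns it into

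$$\int(\mathrm{Id}-\Pi_l)g_r\cdot(\mathrm{Id}-\Pi_l)\prod_{r'\ne r}g_{r'}.$$

Finally, $4^{-l}\asymp N^{-2/\Gamma}\le N^{-1/2}$.

*Step 4: estimation of $\int\prod_rg_r$ when $\Gamma>4$.* Write the target as the absolutely convergent sum of the terms $J_{\mathbf l}=\int\prod_rD_{l_r}g_r$. Split the multi-indices according to their ordering, breaking ties by a fixed rule. It suffices to treat $l_1\ge\dots\ge l_m$. Put $t=\sum_{r\ge3}l_r$.

The function $D_{l_1}g_1$ is orthogonal to the range of $\Pi_{l_1-1}$. If $l_1>l_2$, apply (12) to the product of the other factors. Together with (11), this gives

$$|J_{\mathbf l}|\lesssim4^{-l_1}\,2^{-(l_1-l_2)}\,2^{-t}.$$

If $l_1=l_2$, then the same bound follows from (11) alone.

Define $\ell$ by $2^{\ell(4+\Gamma)}=N^2$, so that $\rho:=\rho_\Gamma(N)=4^{-\ell}=2^{\ell\Gamma/2}/N$. Put $\sigma=1/2-1/\Gamma$. Estimate $J_{\mathbf l}$ as in Step 2 if $l_1+\sigma t\le\ell$, and by zero otherwise. Summing first over $l_2$ and then over $l_1$, the total bias is at most a constant times

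$$\sum_{l_3,\dots,l_m}2^{-t}\,4^{-(\ell-\sigma t)}=\rho\sum_{l_3,\dots,l_m}2^{-2t/\Gamma}\lesssim\rho.$$

We bound the standard deviation by the sum of those of the retained terms. There are at most $(\ell+1)^m$ of them. Those with $k_{l_2}\le N$ contribute $O((\ell+1)^mN^{-1/2})=O(\rho)$.

For $l\le\ell$, we have $k_l/N\le k_l^{\sigma-1/\Gamma}$. By (13), each remaining term has standard deviation $O(N^{-1}2^{\Gamma l_2/2}\,2^{(\Gamma\sigma-1)t/2})$. Summing over $l_2\le l_1\le\ell-\sigma t$ gives $O(\rho\,2^{-t/2})$. Summing over $l_3,\dots,l_m$ then gives $O(\rho)$.

*Step 5: the quotient.* Take $k_l\asymp N^{1/8}$. Since $E\|\Pi_l\hat f_0-\Pi_lf_0\|_\infty^2\lesssim k_l^2/N$, this uniform error exceeds $N^{-1/8}$ with probability $O(N^{-1/2})$. For the pointwise median of three independent copies, the probability is $O(1/N)$.

Let $\tilde f$ be a point nearest to this median, in uniform norm, in a finite $1/N$-net of $\{f\in H^{\mathbf s}(L):f\ge1/L\}$. For some $c>0$ depending only on $\mathbf s$, we have $\|\tilde f-f_0\|_\infty\lesssim N^{-c}$ outside an event of probability $O(1/N)$. Choose an integer $M\ge1/c$ and write

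$$\frac1{f_0}=\sum_{j<M}\frac1{\tilde f}\Big(1-\frac{f_0}{\tilde f}\Big)^j+\frac1{f_0}\Big(1-\frac{f_0}{\tilde f}\Big)^M.$$

The last term is always bounded, and its uniform norm has root mean square $O(N^{-1/2})$. After multiplication by $f_1f_2$ and integration, the sum is a fixed linear combination of the integrals $\int(f_1\tilde f^{-j-1})f_2f_0^j$ for $j<M$.

Conditionally on $\tilde f$, the measure $\tilde f^{-j-1}\hat f_1$ is an $N$-observation of a function in a fixed Hölder ball. Steps 3 and 4, applied to the unused observations, estimate each of these integrals at the required rate. ∎

*End of the proof of Theorem 3.* Split the sample into a fixed number of blocks of size $n'\asymp n$, one for each observation required by Lemma 3. Small values of $n$ are covered by the boundedness of the parameters on $\mathcal H_\pi$. Below, sums run over one block and $p_W$ is the density of $W$.

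*The parameter $\Psi$.* The claim is trivial if $n\pi\le1$. Otherwise, $E_P\{X\theta(0,W)\}=\int f_1f_2/f_0$ on $[0,1]^d$, with

$$f_0=p(0,\cdot),\qquad f_1=\int xp(x,\cdot)\,dm_\pi(x),\qquad f_2=p(0,\cdot)\theta(0,\cdot).$$

These functions admit the respective $n'\pi$-observations

$$\frac1{n'\pi}\sum_{X_i=0}\delta_{W_i},\qquad\frac1{n'}\sum_iX_i\delta_{W_i},\qquad\frac1{n'\pi}\sum_{X_i=0}Y_i\delta_{W_i}.$$

Apply Lemma 3 with $\Gamma=D$, and estimate $E_P\{XY\}$ and $E_P\{X^2\}$ by empirical means. The denominator is bounded below by a known positive constant, at which we truncate its estimator. The resulting error is $O(\rho_D(n\pi))$.

*The parameter $\Lambda_{\rm u}$.* It equals $\frac32\int f_1f_2/f_0$ on $[-1,1]\times[0,1]^d$, with $f_0=p$, $f_1(x,w)=xp_W(w)$ and $f_2=p\theta$. Here $p$ and $\theta$ denote the smooth versions defined off $\{x=0\}$. The corresponding $n'$-observations are

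$$\frac2{n'(1-\pi)}\sum_{X_i\ne0}\delta_{(X_i,W_i)},\qquad x\,dx\otimes\frac1{n'}\sum_i\delta_{W_i},\qquad\frac2{n'(1-\pi)}\sum_{X_i\ne0}Y_i\delta_{(X_i,W_i)}.$$

Lemma 3 with $\Gamma=\Delta$ gives the error $O(\rho_\Delta(n))$.

*The parameter $B$.* Put $f_X=p_WE_P(X|W=\cdot)$ and $f_Y=p_WE_P(Y|W=\cdot)$. Then

$$B(P)=\frac{E_P\{XY\}-\int f_Xf_Y/p_W}{E_P\{X^2\}-\int f_X^2/p_W}.$$

The functions $p_W$, $f_X$ and $f_Y$ lie in a fixed ball of smoothness $(a,\dots,a)$. The empirical measures of $W$ weighted by $1$, $X$ and $Y$ are $n'$-observations of them. The denominator is bounded below, because the law of $X$ given $W$ dominates $L^{-2}m_\pi$. Lemma 3 with $\Gamma=D$ gives the error $O(\rho_D(n))$. ∎
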